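# Multi-task Linear Regression with Adaptive Designs: Balancedness, Feedback and the Limits of Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim (2026) showed that a balancedness condition on the empirical second moments can replace eigenvalue lower bounds in robust multi-task regression. One motivation was adaptive data collection, but the proofs treat the design as fixed. We determine how far those guarantees extend to adaptive designs.

Consider $m$ identical tasks in dimension $d\ge3$, with $n\gtrsim d\log(2m)$ observations each. If each task adapts only to its own past, the minimax in-sample MSE has order $d/(mn)$ with balancedness and $\min(1,d/m)$ without it. If the tasks share feedback, the minimax MSE is $1-o(1)$ times the noise variance, even when all second moments agree up to a factor $1+o(1)$. In that case no estimator improves on the raw responses.

We then find the minimax rate, up to universal constants, as a function of the outlier fraction, the similarity radius and the eigenvalue lower bound. Without an eigenvalue lower bound, Kim's safety guarantee is unattainable under either kind of feedback. The upper bounds use a new self-normalized inequality with no regularizer and no log-determinant.

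## 1 Introduction

Robust multi-task methods have two aims. They should approach the pooled rate when most tasks are similar, and they should never do much worse than independent-task learning (ITL). We ask whether these aims can be met when an algorithm chooses the covariates from past responses.

**Problem Setup.** Task $j\in[m]$ has a parameter $\theta_j^\star\in\mathbb R^d$, $n$ observations with unit noise variance, and an empirical second moment $\Sigma_j\preceq I$. Its in-sample MSE is $\mathcal E_j=\|\hat\theta_j-\theta_j^\star\|_{\Sigma_j}^2$.

**Task Relatedness with Outliers.** In the model of Duan and Wang (2023), all but a fraction $\varepsilon$ of the parameters lie in a ball of radius $\delta$. Their analysis needs $\Sigma_j\succeq\rho I$. Kim (2026) removes this condition with a matrix-weighted penalty, and obtains two guarantees. The first is *safety*: $\mathcal E_j=\tilde O(d/n)$ for every task. The second is *transfer*: if each $\Sigma_j$ is at most $B$ times the inlier average and $B\lesssim\min(m,1/\varepsilon)$, then every inlier satisfies

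$$
\mathcal E_j=\tilde O\Big(\frac{Bd}{mn}+\min\Big(B\delta^2,\frac dn\Big)+B^2\varepsilon^2\frac dn\Big).\tag{1}
$$

**Adaptive Designs.** Kim names linear bandits as a setting where eigenvalue lower bounds fail. The theorems, however, assume that the noise is independent and centered given the whole design. This is false when later covariates depend on earlier responses. Balancedness is a property of the realized matrices, so it still makes sense for such data. The question is whether it can still take the place of $\rho$.

### 1.1 Overview of Results

The answer depends on who sees the feedback. A policy is *local* if each task adapts only to its own past, and *shared* if there is no such restriction.

**Theorem 1 (Informal).** *Let $d\ge3$ and $n\gtrsim d\log(2m)$. For identical tasks with no eigenvalue lower bound, the minimax task-overall MSE has the following order.*

| Design | Balanced ($2\le B\le m/4$) | No balancedness |
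|---|---|---|
| Fixed (classical) | $d/(mn)$ | $d/(mn)$ |
| Local feedback | $d/(mn)$ | $\min(1,d/m)$ |
| Shared feedback | $1$ | $1$ |

*Under local feedback and balancedness:*

1. ***Transfer survives.*** *A modified penalty attains (1) when $B\delta^2\lesssim d/n$, although Kim's estimator itself can be inconsistent.*
2. ***Safety fails for every estimator.*** *The outliers cost $\varepsilon$ in place of $\varepsilon d/n$. Heterogeneity costs $\min\{1,\frac dn\log(1+n\delta^2/d)\}$ in place of $\min(\delta^2,d/n)$.*

Theorem 4 gives the sharp rate for every $\rho\in[0,1]$.

### 1.2 Background

Duan and Wang (2023) give the minimax lower bound for orthogonal designs. Tian, Li and Avella Medina (2026) remove the factor $d$ from the inlier contamination term, assuming i.i.d. samples within tasks and local strong convexity. Neither paper treats adaptive designs.

For a single adaptive sample, the standard tools are the conditions of Lai and Wei (1982) and the log-determinant bounds of de la Peña, Klass and Lai (2004) and Abbasi-Yadkori, Pál and Szepesvári (2011). Khamaru et al. (2021) prove minimax lower bounds in which adaptivity costs at most a logarithm of the sample size. Lattimore (2023) shows that the log-determinant bound cannot be improved in continuous time.

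The closest work is by Chen, Qian, Rakhlin and Zhivotovskiy (2026). They show that the self-normalized score can grow linearly in the sample size when $d\ge2$, so least squares can be inconsistent in sample. Our lower bounds hold for every estimator, even one that knows the policy, and they hold under balancedness. Chen et al. also prove a scale-invariant upper bound when the conditional covariate laws have bounded densities with respect to a fixed measure. Tu, Frostig and Soltanolkotabi (2024) obtain i.i.d. rates from many independent trajectories under a small-ball condition. Our Theorem 2 puts no condition on the covariate laws, and its balancedness hypothesis can be checked from the data.

Our construction is built from two copies of the feedback code of Schalkwijk and Kailath (1966). Our upper bounds use mixing distributions computed from held-out data, an idea from PAC-Bayes theory (Ambroladze, Parrado-Hernández and Shawe-Taylor, 2006).

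### 1.3 Notation

The symbols $\lesssim$, $\asymp$, $c$ and $C$ involve only universal constants. For $A\succeq0$, write $\|v\|_A^2=v^\top Av$, and let $A^\dagger$ be the pseudoinverse. We set $1/0=\infty$ and $0\log\infty=0$.

## 2 Problem Setup

We observe $y_{ji}=x_{ji}^\top\theta_j^\star+\xi_{ji}$ for $j\in[m]$ and $i\in[n]$, where the $\xi_{ji}$ are i.i.d. $N(0,1)$. A *shared policy* chooses each successive task and covariate from all past data and auxiliary randomness. A *local policy* chooses $x_{ji}$ from the past data of task $j$ and that task's own independent randomness. Under a local policy the $m$ datasets are independent.

Define

$$
V_j=\sum_i x_{ji}x_{ji}^\top=n\Sigma_j,\qquad Z_j=\sum_i x_{ji}\xi_{ji},\qquad Q_j=\|Z_j\|_{V_j^\dagger}^2 .
$$

For $J\subseteq[m]$, let $V_J$ and $Z_J$ be the sums over $J$. Put $V=V_{[m]}$, $Z=Z_{[m]}$, $\Sigma_{[m]}=V/(mn)$ and $Q=\|Z\|^2_{V^\dagger}$.

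**Task Relatedness.** Let $k=\varepsilon m$ be an integer. The class $\Omega(\varepsilon,\delta)$ consists of those $\Theta^\star=(\theta_j^\star)_j$ for which there are $\theta^\star$ and $S\subseteq[m]$ with $|S^c|\le k$ and $\|\theta_j^\star-\theta^\star\|_2\le\delta$ for all $j\in S$.

**Regularity Assumptions.** Since the design is random, the assumptions form an event:

$$
\mathcal G(B,\rho)=\{\rho I\preceq\Sigma_j\preceq I\ \text{ and }\ \Sigma_j\preceq B\,\Sigma_{[m]}\ \text{ for all }j\}.
$$

Taking $\rho=0$ removes the eigenvalue lower bound, and taking $B=m$ removes balancedness. Kim compares $\Sigma_j$ with the inlier average instead of $\Sigma_{[m]}$. On $\mathcal G$ we have $(1-B\varepsilon)V\preceq V_S\preceq V$, so the two definitions agree up to a factor 2 when $B\varepsilon\le1/2$.

**Performance Measures.** The task-overall MSE is $\mathcal E=\frac1m\sum_j\mathcal E_j$. Define

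$$
\mathcal R=\sup_{\text{policy}}\ \inf_{\hat\Theta}\ \sup_{\Theta^\star\in\Omega(\varepsilon,\delta)}\mathbb E\big[\mathbf 1_{\mathcal G(B,\rho)}\,\mathcal E\big].
$$

We write $\mathcal R_{\rm loc}$ or $\mathcal R_{\rm sh}$ according to the class of policies. Our lower bounds use policies for which $\mathcal G$ always holds. Our upper bounds use estimators that do not know the policy.

Taskwise least squares has $\mathcal E_j=Q_j/n\le\|\xi_j\|_2^2/n$, so $\mathcal R\le1$. For identical tasks, pooled least squares has $\mathcal E=Q/(mn)$.

## 3 Methodologies

**The Hard Policy.** Fix $1=P_0<P_1<\dots<P_N$ and $P_{N+1}=\infty$. Put

$$
s_t=(P_t-P_{t-1})^{1/2},\qquad \gamma_t=(1/P_{t-1}-1/P_t)^{1/2}.
$$

Start from $\mu_0^\pm=0$. At step $t\le N$, query $x_t\in\mathbb R^3$, receive $y_t$, and update:

$$
\begin{aligned}
x_t&=s_t\big(1,\ (-1)^t,\ \mu_{t-1}^+-(-1)^t\mu_{t-1}^-\big)^\top,\\
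z_t&=\sqrt{P_{t-1}/P_t}\,\big(y_t-s_t\mu_{t-1}^+\big),\qquad
\mu_t^\pm=\sum_{i\le t}(\pm1)^i\gamma_iz_i .
\end{aligned}\tag{2}
$$

Compare the hypotheses $\theta=(a,0,0)$ and $\theta=(0,a,1)$, each with $a\sim N(0,1)$. We will show that the data have exactly the same law under both. When $P_t$ grows quickly, the two hypotheses assign nearly opposite noise values to each observation. Two further queries, split evenly among the tasks, make all second moments nearly equal and still reveal nothing about which hypothesis holds.

**A Modified Objective.** Let $f_j(\theta)=\frac1{2n}\sum_i(y_{ji}-x_{ji}^\top\theta)^2$. We consider

$$
\min_{\theta_1,\dots,\theta_m,\beta}\ \sum_{j=1}^m\Big(f_j(\theta_j)+\lambda\|\theta_j-\beta\|_{A_j}\Big),\qquad A_j=\Sigma_j+\Sigma_{[m]}.\tag{3}
$$

Kim's estimator uses $A_j=\Sigma_j$. The added term lets the other tasks serve as an independent regularizer for task $j$.

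## 4 Balancedness under Local Feedback

**Theorem 2 (Balanced Self-normalization).** *Consider any local policy. Let $0<b\le1/4$ and $K=\lceil2e(4ed)^{4b}\rceil\le60d$. Let $\mathcal B=\{V_j\preceq bV\text{ for all }j\}$. For every $\kappa\in(0,1)$,*

$$
\mathbb P\Big(\mathcal B\cap\big\{Q>9\big(d+K\log(2/\kappa)\big)\big\}\Big)\le\kappa .
$$

*In particular, $\mathbb E[\mathbf 1_{\mathcal B}Q]\lesssim d$.*

**Discussion.** The bound does not depend on $n$, on the scale of the covariates, or on the conditioning of $V$. If $b\lesssim1/\log(2d)$, then $K=O(1)$ and we recover the fixed-design tail $d+\log(1/\kappa)$. Theorem 3 shows that neither locality nor balancedness can be dropped.

## 5 Results for Linear Model

### 5.1 Identical Tasks

**Theorem 3 (Three Regimes).** *Let $d\ge3$ and $\varepsilon=\delta=\rho=0$.*

*(a) **Shared feedback.** For every $\eta\in(0,1/2]$ there is $C_\eta$ such that the following holds if $n\ge C_\eta\log(2m)$. There is a policy that always has $\|x_{ji}\|_2\le1$ and $\Sigma_j\preceq(1+\eta)\Sigma_l$ for all $j,l$, and under which every estimator satisfies*

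$$
\sup_{\theta^\star}\mathbb E\,\mathcal E\ge1-\eta,\qquad \sup_{\theta^\star}\mathbb P(\mathcal E\ge1-\eta)\ge\tfrac12-\eta .
$$

*(b) **Local feedback without balancedness.** If $B=m$ and $n\ge C\log(2m)$, then $\mathcal R_{\rm loc}\asymp\min(1,d/m)$.*

*(c) **Local feedback with balancedness.** If $1\le B\le m/4$ and $n\ge d$, then $\mathcal R_{\rm loc}\asymp d/(mn)$.*

**Discussion.** The constant 1 in (a) is sharp because $\mathcal R\le1$. The design in (a) is pairwise comparable, which is stronger than balancedness. In (b), a task with $n$ observations is worth only one observation. Balancedness is therefore worth a factor $n$ under local feedback when $d\le m$, although it plays no role in pooling identical tasks with a fixed design.

### 5.2 Related Tasks with Outliers

Let $\phi(t)=\min\{1,\frac dn\log(1+t)\}$, with $\phi(\infty)=1$, and put

$$
\Psi=\phi\Big(\min\Big\{\frac{n\delta^2}d,\frac1\rho\Big\}\Big)+\varepsilon\,\phi\Big(\frac1\rho\Big)+\frac{\varepsilon\log(e/\varepsilon)}n .
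$$

**Theorem 4 (Minimax MSE).** *Let $d\ge3$, $n\ge Cd\log(2m)$ and $2\le B\le\frac14\min(m,1/\varepsilon)$. For all $\delta\ge0$ and $\rho\in[0,1]$,*

$$
\mathcal R_{\rm loc}\asymp\frac d{mn}+\Psi,\qquad
\mathcal R_{\rm sh}\asymp\min\Big\{1,\frac d{mn}\log\Big(1+\frac1\rho\Big)\Big\}+\Psi .
$$

**Discussion.** At $\rho=1$ both expressions reduce to the orthogonal-design rate. Under local feedback, balancedness removes $\rho$ from the pooled term, but $\rho$ remains in the outlier term and in the cap on the heterogeneity term. Letting $\delta\to\infty$ shows that the best possible safety level is $\phi(1/\rho)$. The price of adaptivity is logarithmic when $\rho$ is polynomially small. Risk of constant order requires exponentially small $\rho$. Our hard parameters are then exponentially large, which Kim's parameter space $\mathbb R^d$ allows.

### 5.3 Inlier MSE Bound

**Theorem 5 (Transfer under Local Feedback).** *Let $\kappa\in(0,1)$, $\zeta=\log(16m/\kappa)$ and $\lambda=q\sqrt{d\zeta/n}$.*

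*(a) Consider any local policy and any $\Theta^\star\in\Omega(\varepsilon,\delta)$. Suppose $q\ge C$, $1\le B\le c\min(m,1/\varepsilon)$ and $B\delta^2\le c\lambda^2$. On $\mathcal G(B,0)$, outside an event of probability at most $\kappa$, every minimizer of (3) satisfies*

$$
\max_{j\in S}\mathcal E_j\lesssim\Big(\frac{Bd}{mn}+q^2B^2\varepsilon^2\frac dn\Big)\zeta+B\delta^2 .
$$

*(b) Let $d\ge3$, $m\ge2$, $n\ge Cd$ and $\lambda\le1/4$. There are identical tasks and a local policy that always satisfies $\mathcal G(2,0)$ for which Kim's estimator has $\mathbb E\,\mathcal E\ge1/48$.*

**Discussion.** Part (a) recovers (1) in the regime where transfer helps, using a convex program that does not know $\varepsilon$, $\delta$ or $B$. By Theorem 4, no estimator extends (1) to all $\delta$. Part (b) does not contradict Kim's theorem, whose noise assumption fails for adaptive designs.

## 6 Conclusion

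For adaptively collected data, balancedness replaces eigenvalue lower bounds in pooling, provided the tasks do not share feedback. It does not replace them under shared feedback, and it does not give safety in either case.

Several questions remain. We do not determine the rates for $d\le2$, or for local policies with $m/4<B<m$. The estimator behind Theorem 4 knows $(\varepsilon,\delta,\rho)$ and searches over outlier sets. Our hard policies are adversarial, and we do not claim that standard bandit algorithms behave like them.

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Ambroladze, A., Parrado-Hernández, E. and Shawe-Taylor, J. (2006). Tighter PAC-Bayes bounds. *NeurIPS*.
- Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.
- Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
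- de la Peña, V., Klass, M. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32.
- Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. *Ann. Statist.* 51.
- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Kim, S.-J. (2026). Multi-task linear regression without eigenvalue lower bounds: adaptivity, robustness and safety. arXiv:2605.17126.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Schalkwijk, J. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory* 12.
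- Tian, Y., Li, M. and Avella Medina, M. (2026). Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Tu, S., Frostig, R. and Soltanolkotabi, M. (2024). Learning from many trajectories. *J. Mach. Learn. Res.* 25.

# Supplementary Materials

## A Proofs of the Lower Bounds

### A.1 The Three-dimensional Construction

**Proposition 6 (Key Proposition).** *For every $\eta\in(0,1/2]$ there is $C_\eta$ with the following property. Let $g\ge1$ and $p\ge C_\eta\log(2g)$ be integers, and let $0<\alpha<\omega$ satisfy $\log(\omega/\alpha)\ge C_\eta gp$. Consider $g$ tasks with a common parameter $\theta\in\mathbb R^3$. There are a policy using $p+5$ observations per task and a prior on $\{\|\theta\|_2\le\alpha^{-1/2}\}$ such that:*

1. *Always, $\alpha I\preceq V_j\preceq\omega I$ and $V_j\preceq(1+\eta)V_l$ for all $j,l$.*
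2. *For every estimator, possibly randomized, the loss $\sum_j\|\hat\theta_j-\theta\|_{V_j}^2$ has mean at least $(1-\eta)gp$ under the prior. The loss is at least $(1-\eta)gp$ with probability at least $\frac12-\eta$.*

*Proof.* Let $r$ be a large number, to be chosen from $\eta$, and assume $p\ge r^3\log(2g)$. Below, $o(1)$ denotes a quantity that tends to zero as $r\to\infty$, uniformly in $g$ and $p$.

Multiplying the covariates by a constant and dividing $\theta$ by it changes neither the responses nor the loss. We may therefore assume $\alpha=1/(gr^3)$.

**Step 1: The Policy.** Put $T=gp$ and $N=T+2$, and take

$$
P_t=r^t\quad(t\le T),\qquad P_{T+1}=gr^{T+1},\qquad P_{T+2}=gr^{T+2}.
$$

Run (2) with the following allocation.

- Task $j$ receives the queries $x_t$ for $t\in T_j=\{(j-1)p+1,\dots,jp\}$.
- For $t=T+1,T+2$, every task receives $x_t/\sqrt g$. Let $y_t$ be the sum of the $g$ responses divided by $\sqrt g$. It has mean $x_t^\top\theta$ and unit noise variance.
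- Finally, every task receives $\sqrt\alpha e_1$, $\sqrt\alpha e_2$ and $\sqrt\alpha e_3$.

The policy *aborts* if some $|\mu_t^\pm|$ exceeds $r$, or if $V_j\preceq(1+\eta)V_l$ fails for some pair after step $N$. It then plays zero covariates, and uses each task's last three observations to complete $V_j$ to $\omega I$.

Every query made before an abort has $\|x_t\|_2^2\le6r^2s_t^2$. So before the last three observations,

$$
V_j\preceq6r^2P_NI\preceq(\omega-\alpha)I,
$$

provided $\omega/\alpha\ge7g^2r^{T+7}$. This holds when $C_\eta$ is large. The completion is therefore possible, and assertion 1 holds whether or not the policy aborts.

**Step 2: One Dataset with Two Explanations.** Ignore aborts for now. Let $z_1,\dots,z_{N+1}$ be i.i.d. $N(0,1)$. Define $\mu_t^\pm$ for $t\le N+1$ and $x_t$ for $t\le N$ by (2), and set

$$
y_t=s_t\mu_{t-1}^++\sqrt{P_t/P_{t-1}}\,z_t,\qquad
\theta^+=(\mu_{N+1}^+,0,0),\qquad\theta^-=(0,\mu_{N+1}^-,1).
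$$

We claim that, for each sign, the residuals $\xi_t^\pm=y_t-x_t^\top\theta^\pm$ are i.i.d. $N(0,1)$ and independent of $\theta^\pm$.

Put $c_t=\sqrt{P_{t-1}/P_t}$, $h_t=\sqrt{1-c_t^2}$ and $w_t=\sqrt{P_t}\sum_{i>t}\gamma_iz_i$. Then $s_t=h_t\sqrt{P_t}$ and $\gamma_t=h_t/\sqrt{P_{t-1}}$. Substitution gives

$$
\xi_t^+=c_tz_t-h_tw_t,\qquad w_{t-1}=h_tz_t+c_tw_t .
$$

Thus $(z_t,w_t)\mapsto(\xi_t^+,w_{t-1})$ is a rotation. Also $w_N=z_{N+1}$ and $w_0=\mu_{N+1}^+$. Applying the rotations for $t=N,\dots,1$ shows that $(\xi_1^+,\dots,\xi_N^+,\mu_{N+1}^+)$ is an orthogonal image of $z$.

For the other sign, $(-1)^t\xi_t^-$ and $\mu_{N+1}^-$ are given by the same formulas with $z_i$ replaced by $(-1)^iz_i$. This proves the claim.

**Step 3: Separation.** Let $w=\theta^+-\theta^-$. Then

$$
D_t:=x_t^\top w=2\sum_{\ell\ge0}s_t\gamma_{t+1+2\ell}\,z_{t+1+2\ell},
$$

where the indices stop at $N+1$. Since $P_t\ge rP_{t-1}$, we have

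$$
s_t\gamma_{t+1}=h_th_{t+1}\in[1-1/r,\,1],\qquad s_t\gamma_{t+1+2\ell}\le r^{-\ell}.
$$

Hence $D=2G(z_2,\dots,z_{N+1})^\top$ for a square matrix $G$. Summing over its diagonals gives $\|G-I\|_{\rm op}\le3/r$. So the covariance of $D/2$ lies between $(1-3/r)^2I$ and $(1+3/r)^2I$.

With probability $1-o(1)$, all of the following hold:

$$
\max_j\Big|\frac{\|D_{T_j}\|_2}{2\sqrt p}-1\Big|\le\frac5r,\qquad
D_{T+1}^2+D_{T+2}^2\le\frac Tr,\qquad
\max_{t\le N+1}|\mu_t^\pm|\le r-1 .\tag{4}
$$

The first follows from the chi-square tail bound and a union bound, with failure probability at most $2ge^{-cp/r^2}$. The second is Markov's inequality. The third is Kolmogorov's maximal inequality, since $\sum_t\gamma_t^2=1$.

**Step 4: Balancedness.** Assume (4). The third coordinate of $w$ is $-1$, so every $v\in\mathbb R^3$ can be written as $v=u+\nu w$ with $u=(u_1,u_2,0)$. Put

$$
a=\Big(\sum_{t=T+1}^{T+2}(x_t^\top u)^2\Big)^{1/2},\qquad f=2\sqrt T\,|\nu| .
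$$

We have $x_t^\top u=s_t(u_1+(-1)^tu_2)$. Steps $T+1$ and $T+2$ have opposite parity, and $s_{T+2}\ge s_{T+1}$. Therefore

$$
\sum_{t\le T}(x_t^\top u)^2\le P_T\max_\pm(u_1\pm u_2)^2\le\frac{P_T}{s_{T+1}^2}\,a^2=\frac{a^2}{gr-1}.
$$

After step $N$,

$$
g\,v^\top V_jv=g\sum_{t\in T_j}(x_t^\top u+\nu D_t)^2+\sum_{t=T+1}^{T+2}(x_t^\top u+\nu D_t)^2 .
$$

By (4) and the triangle inequality, the square root of the first term is $f+o(1)(a+f)$. The square root of the second is $a+o(1)f$. So

$$
g\,v^\top V_jv=(1+o(1))(a^2+f^2),
$$

uniformly in $j$ and $v$. Neither $a$ nor $f$ depends on $j$. For large $r$, the policy therefore does not abort on the event (4).

**Step 5: The Risk.** Let $\tilde\theta^\pm=\theta^\pm\mathbf 1\{\|\theta^\pm\|_2\le r\}$. Take as prior the equal mixture of their laws. Its support is as required because $r\le\alpha^{-1/2}$.

Couple two runs of the full policy, with parameters $\tilde\theta^\pm$ and noises $\xi^\pm$.

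- In steps $T+1$ and $T+2$, use the same independent noise in both runs for the components orthogonal to the sum.
- Given $z$, couple the two standard Gaussian noise vectors of the last $3g$ observations so that the responses to the queries $\sqrt\alpha e_i$ agree with maximal probability. On (4), the mean vectors differ by $\sqrt{g\alpha}\,\|w\|_2\le2r^{-1/2}$, so this probability is $1-o(1)$.

By Step 2, each run has the correct law. With probability $1-o(1)$, the two runs produce identical data and

$$
\sum_j\|\tilde\theta^+-\tilde\theta^-\|_{V_j}^2\ge(1-o(1))\,4T .
$$

Give the estimator the same auxiliary randomness in both runs. On this event it returns the same output, so the average of its two losses is at least $(1-o(1))T$. In particular, one of the two losses is that large. Taking $r$ large proves assertion 2. ∎

### A.2 Proofs of the Lower Bounds in Theorems 3–5

We combine copies of Proposition 6 with independent priors and independently run policies. Each copy uses its own observations and its own parameter coordinates. The loss splits over the copies, and for each copy the remaining data are only auxiliary randomness. So the Bayes risks add. Unused observations receive zero covariates. A copy with $g=1$ is a local policy.

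*Proof of Theorem 3(a).* Use the first three coordinates. Apply Proposition 6 with $\eta/2$, $g=m$, $p=n-5$, $\omega=1$ and $\alpha$ sufficiently small. Then divide the loss by $mn$. ∎

*Lower bounds in Theorem 3(b) and (c).* Give each of $\min(m,\lfloor d/3\rfloor)$ tasks its own block of three coordinates of the common parameter. In that block run a copy with $\eta=1/2$, $g=1$, $p=n-5$, $\omega=n$ and $\alpha$ sufficiently small. The total Bayes risk is $\gtrsim n\min(m,d)$, which gives (b). Part (c) follows from Lemma 10. ∎

*Lower bounds in Theorem 4.* It suffices to bound each term separately. Lemma 10 gives the terms $d/(mn)$ and $\varepsilon\log(e/\varepsilon)/n$. It also gives each remaining term when the argument of its logarithm is bounded by a constant. So assume these arguments are large.

Use $\eta=1/2$ and write $C_\star=C_{1/2}$. Split the coordinates into $\lfloor d/3\rfloor$ blocks of three. Every task observes each leftover coordinate once, with covariate $\sqrt n\,e_i$. Since $n\ge Cd$, a task can run a copy with any $p\le n/d$ in every block.

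**Heterogeneity.** Let $t=\min(n\delta^2/d,1/\rho)$. In every block of each of $\lfloor m/2\rfloor$ tasks, run a copy with

$$
g=1,\qquad\omega=n,\qquad\alpha=n/t,\qquad p=\lfloor\min(n/d,\ C_\star^{-1}\log t)\rfloor .
$$

The other tasks have $\Sigma_j=I$ and $\theta_j^\star=0$. Then $\Sigma_{[m]}\succeq I/2$ and $\alpha\ge n\rho$, so $\mathcal G(2,\rho)$ always holds. Also $\|\theta_j^\star\|_2^2\le dt/n\le\delta^2$ for every $j$. The policy is local, and the Bayes value of $\mathcal E$ is $\gtrsim dp/n\gtrsim\phi(t)$.

**Outliers.** Use the same construction on $k$ tasks only, with $t=\min(1/\rho,e^n)$. These tasks are the outliers, so their norms are unrestricted. This gives the bound $\varepsilon\phi(t)=\varepsilon\phi(1/\rho)$.

**Shared Feedback.** Let all tasks have the same parameter. Put $t=\min(1/\rho,e^{mn})$ and $L=C_\star^{-1}\log(t/2)$, and take

$$
p=\lfloor\min(n/d,L)\rfloor,\qquad g=\lfloor\min(m/3,L/p)\rfloor,\qquad\omega=n\lfloor m/g\rfloor,\qquad\alpha=2\omega/t .
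$$

If $L\le n/d$, then $g=1$. Otherwise $p=\lfloor n/d\rfloor\ge C_\star\log(2m)$. In both cases Proposition 6 applies, and $gp\asymp\min(mn/d,\log t)$.

Partition the tasks into $g$ groups of size $\lfloor m/g\rfloor$ or $\lceil m/g\rceil$. A group of size $s$ simulates one task of Proposition 6. To query $x$, each member queries $x/\sqrt s$, and the responses are summed and divided by $\sqrt s$. The components orthogonal to the sum are pure noise. By convexity, the total loss of the members is at least the loss of their average estimate in the simulated task.

Each member's Gram matrix is $1/s$ times that of the simulated task. It therefore lies between $(n/t)I$ and $nI$. Any two members' Gram matrices are comparable within a factor $\frac32\cdot\frac43=2$.

Run this in every block. Then $\mathcal G(2,\rho)$ always holds, and the Bayes value of $\mathcal E$ is

$$
\gtrsim\frac{dgp}{mn}\asymp\min\Big\{1,\frac d{mn}\log\Big(1+\frac1\rho\Big)\Big\}.\qquad∎
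$$

*Proof of Theorem 5(b).* Draw one common parameter from the prior of Proposition 6, with $\eta=1/2$, $g=1$, $p=n-5$, $\omega=n$ and $\alpha$ sufficiently small. Let $\lfloor m/2\rfloor$ tasks each run that policy on their own data, and let the others have $\Sigma_j=I$. Then $\mathcal G(2,0)$ always holds.

On each adaptive task, taskwise least squares uses only that task's data. Its Bayes MSE is therefore at least $(n-5)/(2n)\ge1/4$. The fitted values of Kim's estimator are a proximal map of the least-squares fitted values, for a $\lambda$-Lipschitz penalty. So the two estimates differ by at most $\lambda$ in $\|\cdot\|_{\Sigma_j}$. By Minkowski's inequality, Kim's estimator has Bayes MSE at least $(1/2-\lambda)^2\ge1/16$ on at least a third of the tasks. ∎

## B Proofs of the Upper Bounds

### B.1 The Pooling Estimator

Let $\hat u=V^\dagger Z$. For $J\subseteq[m]$, define

$$
\Gamma_J=\tfrac15\langle\hat u,Z_J\rangle-\tfrac2{25}\|\hat u\|_{V_J}^2 .
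$$

This is additive in $J$, and $\Gamma_{[m]}=\frac3{25}Q$.

**Lemma 7 (Held-out Mixture).** *Under a local policy, for each fixed $J$ there is a random variable $M_J>0$ with $\mathbb EM_J\le1$ such that*

$$
\Gamma_J\le\operatorname{Tr}(V^\dagger V_J)+\log M_J\qquad\text{whenever }V_J\preceq V/2 .
$$

*Proof.* Let $\Lambda=V-V_J$ and $v_0=\frac15\Lambda^\dagger(Z-Z_J)$. They are independent of $(Z_J,V_J)$. Let $M_J$ be the variable given by Lemma 8.

Suppose $V_J\preceq V/2$. Then $V_J\preceq\Lambda$ and $V/2\preceq\Lambda\preceq V$, so $\Lambda$ and $V$ have the same range. Put $h=\Lambda^\dagger Z_J$ and $v=(\hat u+h)/5$. Since $Z=\Lambda\hat u+V_J\hat u$,

$$
5(v-v_0)=2h-\Lambda^\dagger V_J\hat u .
$$

Using $V_J\preceq\Lambda$ and $V_J\Lambda^\dagger V_J\preceq V_J$, we get

$$
25\big(\|v\|_{V_J}^2+\|v-v_0\|_\Lambda^2\big)\le4\|\hat u\|_{V_J}^2+10\|h\|_\Lambda^2 .
$$

Also $2\langle v,Z_J\rangle=\frac25\langle\hat u,Z_J\rangle+\frac25\|h\|_\Lambda^2$. The terms in $h$ cancel, so the left side of (8) is at least $2\Gamma_J$. Finally,

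$$
\log\det(I+\Lambda^\dagger V_J)\le\operatorname{Tr}(\Lambda^\dagger V_J)\le2\operatorname{Tr}(V^\dagger V_J).\qquad∎
$$

*Proof of Theorem 2.* Assign the tasks independently and uniformly to $K$ groups $J_1,\dots,J_K$, independently of the data. Call the partition *good* if $V_{J_\ell}\preceq V/2$ for every $\ell$.

Condition on data in $\mathcal B$, and apply Lemma 9 to the matrices $\mathbf 1\{j\in J_\ell\}V^{\dagger/2}V_jV^{\dagger/2}$. Since $b\le1/4$, the partition fails to be good with probability at most

$$
Kd\,(2e/K)^{1/(2b)}\le2ed\,(2e/K)^{1/(4b)}\le\tfrac12 .
$$

For a good partition, summing Lemma 7 over the groups gives $\frac3{25}Q-d\le\sum_\ell\log M_{J_\ell}$. By the AM–GM inequality,

$$
\exp\Big(\frac{3Q/25-d}K\Big)\le\frac1K\sum_\ell M_{J_\ell}.
$$

The right side has mean at most 1. Hence

$$
\mathbb E\Big[\mathbf 1_{\mathcal B}\exp\Big(\frac{3Q/25-d}K\Big)\Big]\le2 .
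$$

Markov's inequality gives the tail bound, and $y\le e^y$ gives the bound on the mean. ∎

*Upper bounds in Theorem 3(b) and (c).* Part (c) is Theorem 2 with $b=1/4$. For (b), we may assume $\pi:=d/m\le1/2$, because $\mathcal R\le1$.

Let $H=\{j:V_j\not\preceq V/2\}$. Each $j\in H$ has $\operatorname{Tr}(V^\dagger V_j)>1/2$, so $|H|\le2d$. Put $M_j'=(1-\pi)M_{\{j\}}+\pi$.

- For $j\notin H$, Lemma 7 gives $\Gamma_{\{j\}}\le\operatorname{Tr}(V^\dagger V_j)+2\pi+\log M_j'$.
- For $j\in H$, the bound $\langle\hat u,Z_j\rangle\le\|\xi_j\|_2\|\hat u\|_{V_j}$ gives $\Gamma_{\{j\}}\le\frac18\|\xi_j\|_2^2$. Also $0\le\log(1/\pi)+\log M_j'$.

Summing over $j$ yields

$$
\tfrac3{25}Q\le3d+2d\log(m/d)+\tfrac d4\max_j\|\xi_j\|_2^2+\sum_j\log M_j' .
$$

By Jensen's inequality, $\mathbb E\log M_j'\le0$. Also $\mathbb E\max_j\|\xi_j\|_2^2\lesssim n+\log m$. So $\mathbb EQ\lesssim d(n+\log m)\lesssim dn$, and pooled least squares has risk $\lesssim d/m$. ∎

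### B.2 Proof of the Upper Bounds in Theorem 4

Write $\mathcal G=\mathcal G(B,\rho)$, $\tau=n\delta^2/d$ and $\|\Delta\|_X^2=\sum_j\|\Delta_j\|_{V_j}^2$. Since $\mathcal R\le1$, we may assume that the claimed rate is below 1. For shared policies this implies $\rho>0$.

**Step 1: Taskwise Noise.** There are variables $M_j>0$ with $\mathbb EM_j\le1$ such that, on $\mathcal G$,

$$
Q_j\le2n\phi(1/\rho)+4\log M_j .\tag{5}
$$

If $\phi(1/\rho)=1$, take $M_j=2^{-n/2}e^{\|\xi_j\|_2^2/4}$. Otherwise apply Lemma 8 with $\Lambda=n\rho I$, and use $V_j+\Lambda\preceq2V_j$.

By (5), taskwise least squares has risk $\lesssim\phi(1/\rho)$. This settles the case $\tau\ge1/\rho$, so assume $\tau<1/\rho$ from now on.

Let $U=\max_{|O|=2k}\sum_{j\in O}Q_j$. For $k\ge1$, concavity gives $\sum_{j\in O}\log M_j\le2k\log(1+\sum_{j=1}^mM_j/(2k))$. Hence

$$
\mathbb E[\mathbf 1_{\mathcal G}U]\lesssim kn\phi(1/\rho)+k\log(em/k).\tag{6}
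$$

**Step 2: The Estimator.** Let $\delta'=\delta\,\mathbf 1\{\tau>1\}$, and let $\hat\Theta$ minimize the residual sum of squares over $\Omega(\varepsilon,\delta')$. A minimizer exists because the set of fitted values is closed.

If $\tau>1$, let $\Theta^\circ=\Theta^\star$. Otherwise obtain $\Theta^\circ$ by replacing the inlier parameters with $\theta^\star$. Put $\Delta=\hat\Theta-\Theta^\circ$. Optimality gives

$$
\|\Delta\|_X^2\le2\sum_j\langle Z_j,\Delta_j\rangle+2\|\Theta^\circ-\Theta^\star\|_X\|\Delta\|_X .\tag{7}
$$

There are a set $O$ of size $2k$ and a vector $u$ such that $\|\Delta_j-u\|_2\le2\delta'$ for all $j\notin O$. On $\mathcal G$ we have $V_O\preceq2B\varepsilon V\preceq V/2$. All pathwise bounds below are on $\mathcal G$.

**Step 3: The Case $\tau\le1$.** Here $\Delta_j=u$ outside $O$. So $\|u\|_V^2\le2\|\Delta\|_X^2$ and $\|u\|_{V_O}\le\|\Delta\|_X$. Therefore

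$$
\sum_j\langle Z_j,\Delta_j\rangle=\langle Z,u\rangle+\sum_{j\in O}\langle Z_j,\Delta_j-u\rangle\le\big(\sqrt{2Q}+2\sqrt U\big)\|\Delta\|_X .
$$

By (7), $mn\,\mathcal E\lesssim Q+U+mn\delta^2$, and $\delta^2\lesssim\phi(\tau)$.

For local policies, Theorem 2 gives $\mathbb E[\mathbf 1_{\mathcal G}Q]\lesssim d$. For shared policies, Lemma 8 with $\Lambda=mn\rho I$ gives $\mathbb E[\mathbf 1_{\mathcal G}Q]\lesssim d\log(1+1/\rho)$. Together with (6), this proves the case.

**Step 4: The Case $\tau>1$.** We find a random variable $R$ with

$$
\sum_{j\notin O}\langle Z_j,\Delta_j\rangle\lesssim\sqrt R\,\big(\|\Delta\|_X^2+md\big)^{1/2}.
$$

The sum over $j\in O$ is at most $\sqrt U\|\Delta\|_X$. So (7) will give $mn\,\mathcal E\lesssim R+U+md$.

*Local policies.* Let $\Lambda_j=(V-V_j)/(\tau m)$, which is independent of task $j$. Put $R=\sum_j\|Z_j\|^2_{(V_j+\Lambda_j)^\dagger}$. We have

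$$
\|u\|_V^2\le2\|u\|_{V_{O^c}}^2\le4\|\Delta\|_X^2+16mn\delta^2 .
$$

It follows that

$$
\sum_{j\notin O}\|\Delta_j\|_{\Lambda_j}^2\le\frac2\tau\big(\|u\|_V^2+4mn\delta^2\big)\le8\|\Delta\|_X^2+40md .
$$

Cauchy–Schwarz now gives the required inequality.

Since $V-V_j\succeq\frac34V$, we have $\sum_j\operatorname{Tr}(\Lambda_j^\dagger V_j)\le\frac43\tau md$. Lemma 8 and concavity of the logarithm yield

$$
\mathbb E[\mathbf 1_{\mathcal G}R]\le md\log(1+4\tau/3)+2m .
$$

*Shared policies.* For each fixed $O$, stack $(Z_j)_{j\notin O}$ into a vector $\mathbf Z$, and let $\mathbf V=\operatorname{diag}(V_j)_{j\notin O}$. Let $\Pi$ be the orthogonal projection of $(\mathbb R^d)^{O^c}$ onto the constant sequences. It has rank $d$. Put

$$
\Lambda=n\rho\,\Pi+\frac n\tau(I-\Pi),\qquad R=\max_{|O|=2k}\|\mathbf Z\|^2_{(\mathbf V+\Lambda)^{-1}} .
$$

Then

$$
\|\Delta_{O^c}\|_\Lambda^2\le n\rho\sum_j\|\Delta_j\|_2^2+\frac{4mn\delta^2}\tau\le\|\Delta\|_X^2+4md,
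$$

and Cauchy–Schwarz again gives the required inequality. Apply Lemma 8 for each $O$, use $\mathbf V\preceq nI$, and bound the largest mixture variable by the sum of all of them. This gives

$$
\mathbb E[\mathbf 1_{\mathcal G}R]\le d\log(1+1/\rho)+md\log(1+\tau)+2\log\Big(1+\binom m{2k}\Big).
$$

In both cases, combining with (6) and dividing by $mn$ gives the stated rate. ∎

### B.3 Proof of Theorem 5(a)

Work on $\mathcal G(B,0)$ and on the range of $V$, where every $A_j$ is invertible. Taking $c\le1/8$ gives

$$
V_S\succeq V/2,\qquad V_j\preceq V_S/4,\qquad V_j\preceq V-V_j,\qquad A_j\preceq\frac{4B}{mn}V_S .
$$

**Step 1: Noise Bounds.** Apply Theorem 2 to the tasks in $S$. Apply Lemma 8 to each task $j$ with $\Lambda=(V-V_j)/m\preceq n\Sigma_{[m]}$. Outside an event of probability at most $\kappa$,

$$
\|Z_S\|_{V_S^{-1}}^2\lesssim d\zeta,\qquad
\max_j\|Z_j\|^2_{(nA_j)^{-1}}\le d\log(1+m)+2\log(2m/\kappa)\le3d\zeta .
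$$

**Step 2: The Restricted Minimizer.** We use the standard primal–dual witness argument. Minimize (3) subject to $\theta_j=\beta$ for $j\in S$, and call a minimizer $(\tilde\theta_1,\dots,\tilde\theta_m,\tilde\beta)$. Its optimality conditions are $\sum_j\nabla f_j(\tilde\theta_j)=0$ and

$$
-\nabla f_j(\tilde\theta_j)\in\lambda\,\partial\|\cdot\|_{A_j}(\tilde\theta_j-\tilde\beta)\qquad(j\notin S).
$$

In particular, $\|\nabla f_j(\tilde\theta_j)\|_{A_j^{-1}}\le\lambda$ for $j\notin S$. Since $n\nabla f_j(\theta)=V_j(\theta-\theta_j^\star)-Z_j$,

$$
V_S(\tilde\beta-\theta^\star)=\sum_{j\in S}V_j(\theta_j^\star-\theta^\star)+Z_S-n\sum_{j\notin S}\nabla f_j(\tilde\theta_j).
$$

In the norm $\|\cdot\|_{V_S^{-1}}$, the three terms on the right are at most $\sqrt{mn}\,\delta$, $C\sqrt{d\zeta}$ and $2\varepsilon\lambda\sqrt{Bmn}$. Hence, for $j\in S$,

$$
\|\tilde\beta-\theta_j^\star\|_{\Sigma_j}\lesssim\sqrt B\,\delta+\sqrt{\frac{Bd\zeta}{mn}}+B\varepsilon\lambda .
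$$

**Step 3: Removing the Restriction.** For $j\in S$, with $c$ small and $q$ large,

$$
\|\nabla f_j(\tilde\beta)\|_{A_j^{-1}}\le\|\tilde\beta-\theta_j^\star\|_{\Sigma_j}+\sqrt{3d\zeta/n}\le\lambda .
$$

So the subgradient condition also holds for $j\in S$, and the restricted minimizer solves (3). The squared loss is strictly convex in the fitted values, so all minimizers have the same fitted values. Squaring the bound of Step 2 finishes the proof. ∎

## C Technical Lemmas

Call a random pair $(z,W)$ *canonical* if $W\succeq0$, $z\in\operatorname{Range}(W)$, and

$$
\mathbb E\exp\big(\langle v,z\rangle-\tfrac12\|v\|_W^2\big)\le1\qquad\text{for every fixed }v .
$$

Under any policy, the pairs $(Z_J,V_J)$ and the stacked pairs $(\mathbf Z,\mathbf V)$ are canonical. This follows by conditioning on the past, one observation at a time.

**Lemma 8 (Method of Mixtures; de la Peña et al., 2004; Abbasi-Yadkori et al., 2011).** *Let $(z,W)$ be canonical. Let $(\Lambda,v_0)$ be independent of it, with $\Lambda\succeq0$ and $v_0\in\operatorname{Range}(\Lambda)$. There is $M>0$ with $\mathbb EM\le1$ such that, for all $v\in\operatorname{Range}(\Lambda)$,*

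$$
2\langle v,z\rangle-\|v\|_W^2-\|v-v_0\|_\Lambda^2\le\log\det(I+\Lambda^\dagger W)+2\log M .\tag{8}
$$

*If $v_0=0$ and $\operatorname{Range}(W)\subseteq\operatorname{Range}(\Lambda)$, the maximum of the left side is $\|z\|^2_{(W+\Lambda)^\dagger}$.*

*Proof.* Let $M$ be the integral of $\exp(\langle v,z\rangle-\frac12\|v\|_W^2)$ over $v\sim N(v_0,\Lambda^\dagger)$. Independence and Fubini's theorem give $\mathbb EM\le1$. Completing the square on $\operatorname{Range}(\Lambda)$ shows that (8) is an equality at the maximizing $v$. ∎

**Lemma 9 (Matrix Chernoff; Tropp, 2012, Theorem 1.1).** *Let $Y_j$ be independent random $d\times d$ matrices with $0\preceq Y_j\preceq bI$ and $\sum_j\mathbb EY_j\preceq\mu I$. For $s\ge\mu$,*

$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_jY_j\Big)\ge s\Big)\le d\,(e\mu/s)^{s/b}.
$$

**Lemma 10 (Orthogonal Designs).** *For the fixed design $\Sigma_j=I$, every estimator satisfies*

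$$
\sup_{\Theta^\star\in\Omega(\varepsilon,\delta)}\mathbb E\,\mathcal E\gtrsim\frac d{mn}+\min\Big(\delta^2,\frac dn\Big)+\frac{\varepsilon d}n+\frac{\varepsilon\log(e/\varepsilon)}n .
$$

The first three terms are the lower bound of Duan and Wang (2023). The last comes from the minimax risk, of order $k\log(em/k)$, for a $k$-sparse mean in $\mathbb R^m$ with standard Gaussian noise (Birgé and Massart, 2001). It is applied to the first coordinates of the $m$ tasks.
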